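# Almost sure global convergence of inertial proximal algorithms for analytic quasi-convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A proximal algorithm with a large fixed parameter has locally convex subproblems, but on a quasi-convex function it may converge to a stationary point that is not optimal. We prove that slowly damped momentum removes this defect. Let $f$ be real analytic and quasi-convex on $\mathbb R^n$ with a bounded level set, and let the constant proximal parameter be sufficiently large. For one explicit momentum sequence, independent of $f$, the inertial proximal algorithm converges to the global minimizer from almost every pair of starting points whose energy is a fixed amount below that level. The same is true of Nesterov's gradient method. For the usual momentum $k/(k+\alpha)$ the conclusion holds when $1<\alpha<(m+2)/(m-2)$, where $m$ bounds the orders of the non-optimal stationary points, and this upper bound cannot be increased. Under non-negative constraints, with $f$ bounded below, a sufficiently long penalized run followed by the regularized entropy-like method of Pan and Chen converges to a global solution.

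**Keywords** Inertial proximal method · Nesterov's method · Quasi-convex programming · Degenerate stationary point

## 1 Introduction

One step of the proximal point algorithm [24] for a function $f$ on $\mathbb R^n$ is

$$x^{k+1}\in\operatorname*{argmin}_x\{f(x)+\lambda_k\|x-x^k\|^2\}.\tag{1}$$

Pan and Chen [23] replaced the quadratic term by the second-order homogeneous distances of Auslender, Teboulle and Ben-Tiba [4], in order to solve the quasi-convex program

$$\min f(x)\quad\text{s.t.}\quad x\ge0.\tag{2}$$

For their regularized interior proximal method (RIPM) they obtained two conclusions. If $\lambda_k$ stays between positive constants and $f$ is smooth, the limit is stationary. If $\lambda_k\to0$, the limit is optimal. See [16] for related results.

These conclusions leave a dilemma. A large parameter convexifies the subproblems, but the limit may fail to be optimal for an open set of starting points. A vanishing parameter gives optimality, but requires global solutions of subproblems that approach the original nonconvex problem. The purpose of this paper is to obtain global optimality with a large constant parameter.

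We do so by adding momentum. Given $x^0,x^1$, put $y^k=x^k+\beta_k(x^k-x^{k-1})$ and consider

$$\text{(IPA)}\qquad x^{k+1}=\operatorname*{argmin}_x\{f(x)+\lambda\|x-y^k\|^2\},$$

$$\text{(NGM)}\qquad x^{k+1}=y^k-\tfrac1{2\lambda}\nabla f(y^k).$$

These are the inertial proximal algorithm [2] and Nesterov's gradient method [21]. Suppose that $f$ is analytic and quasi-convex, $a<b$, the set $\{f\le b\}$ is bounded, and $\lambda$ is large. Our main result, Theorem 4.3, says that with

$$\beta_k=\frac{k\ln^2(k+1)}{(k+1)\ln^2(k+2)}\tag{3}$$

both methods converge to the global minimizer for almost every pair satisfying $f(x^1)+\lambda\|x^1-x^0\|^2\le a$. The same holds for $\beta_k=k/(k+\alpha)$ with $1<\alpha<(m+2)/(m-2)$, if the non-optimal stationary points have order at most $m$. No restart, line search or noise in the iteration is used. Theorem 4.5 applies the result to (2).

For quasi-convex functions, Goudou and Munier [11] proved convergence of heavy ball trajectories to stationary points, and Maingé [20] studied an inertial proximal method. Recent global results for momentum methods [12,17] assume strong quasi-convexity, which excludes non-optimal stationary points. The avoidance results in [8,14,18,22,27] concern strict saddle points, where the Hessian has a negative eigenvalue. They do not apply here: the Hessian vanishes at every point that we must avoid, and these points may fill hypersurfaces. Cabot, Engler and Gadat [7] studied vanishing damping in continuous time and obtained generic convergence to a local minimizer for a class of potentials of one variable. Normalized subgradient methods [15] do minimize quasi-convex functions globally, by discarding the size of the gradient. To our knowledge, no such guarantee was known for IPA or NGM in the presence of non-optimal stationary points.

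The threshold has a classical origin. For $f(x)=x^m/m$, the continuous model [26] of these methods is $\ddot x+(\alpha/t)\dot x+x^{m-1}=0$. This is the radial Lane–Emden equation in dimension $\alpha+1$, and $\alpha=(m+2)/(m-2)$ is its Sobolev-critical case. We use Fowler's change of variables [9] for this equation. The main work is to show that a sequence approaching a non-optimal level must slow down so much that a set of such sequences of positive measure would contradict the Jacobian of the iteration.

Section 2 collects preliminary facts. Section 3 constructs an energy function and describes the sequences that fail. Section 4 proves that they form a null set, and Sect. 5 shows that the threshold is sharp.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $B(z,r)$ is a closed ball, and vol is Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

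## 2 Basic concepts

**Definition 2.1** A function $f$ is *quasi-convex* if its level sets $L_f(t)=\{f\le t\}$ are convex. If $f$ is analytic and nonconstant and $\nabla f(p)=0$, the *order* of $p$ is the degree of the first nonzero term in the Taylor series of $f-f(p)$ at $p$.

Part (b) below is a local version of the description of odd quasi-convex polynomials in [1].

**Lemma 2.2** *Let $f$ be differentiable and quasi-convex on $\mathbb R^n$.*

(a) *If $f\le f(x)$ on $B(z,r)$, then $\langle\nabla f(x),x-z\rangle\ge r\|\nabla f(x)\|$.*

(b) *If $f$ is analytic and $p$ is a non-optimal stationary point, then its order $m$ is odd and at least $3$. Moreover, for some $\xi\ne0$ and $e=\xi/\|\xi\|$, as $h\to0$,*

$$f(p+h)=f(p)+\langle\xi,h\rangle^m+O(\|h\|^{m+1}),\qquad \nabla f(p+h)=\|\nabla f(p+h)\|\,(e+o(1)).\tag{4}$$

*Proof* (a) Quasi-convexity gives

$$f(u)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),x-u\rangle\ge0.\tag{5}$$

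Minimize the inner product over $u\in B(z,r)$.

(b) Let $Q$ be the Taylor term of degree $m\ge2$. It is quasi-convex, being the limit of $t^{-m}(f(p+t\,\cdot)-f(p))$ as $t\downarrow0$. Take a ball $B$ on which $f<f(p)$. Putting $x=p+th$ in (5) and letting $t\downarrow0$ gives $\langle\nabla Q(h),p-u\rangle\ge0$ for all $h$ and all $u\in B$. For some $u$ this form in $h$ is nonzero, so its degree $m-1$ is even.

Thus $\{Q<1\}$ and $\{Q\ge1\}=-\{Q\le-1\}$ are complementary nonempty convex sets. The latter is therefore a half-space $\{\langle\xi,h\rangle\ge1\}$, and homogeneity gives $Q(h)=\langle\xi,h\rangle^m$.

Finally, let $\nu$ be a limit of unit gradients at points tending to $p$. If $\langle e,h\rangle<0$, then $f(p+th)<f(p)$ for small $t>0$, and (5) gives $\langle\nu,h\rangle\le0$. Hence $\nu=e$. □

**Lemma 2.3** *Let $F$ be analytic and nowhere locally constant near a compact set $K$. Then $F$ has finitely many stationary values on $K$. For each $c$ there are a neighborhood $\mathcal N$ of $K\cap\{F=c\}$ and $\varepsilon\in(0,1]$ such that*

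$$|F-c|\le C\|\nabla F\|^{1+\varepsilon}\ \text{ on }\mathcal N,\qquad \operatorname{vol}\{x\in\mathcal N:|F(x)-c|\le t\}\le Ct^{\varepsilon}\quad(t>0).\tag{6}$$

*Proof* The first estimate is the Łojasiewicz inequality [19], made uniform by compactness. It also shows that stationary values cannot accumulate. For the second, Weierstrass preparation expresses $F-c$ locally, after a rotation, as a nonvanishing factor times a monic polynomial of some degree $d$ in $x_n$. On each line in that direction, the polynomial has modulus at most $t$ on a set of length at most $2dt^{1/d}$. Apply Fubini's theorem. □

**Definition 2.4** Let $F\in C^4(\mathbb R^n)$, and let $Z$ be a compact set of stationary points on which $F=c$. We call $Z$ *one-sided* if, on some bounded open $\mathcal N\supset Z$, both (6) and

$$\langle\nabla F(x),x-z\rangle\ge r\|\nabla F(x)\|\tag{7}$$

hold, for some $z$ and $r>0$. We say that $Z$ has *order at most $\bar m$* if, in addition, $F$ is analytic near $Z$, the set $Z$ lies in the boundary of a bounded convex set, and $F$ satisfies (4) at each $p\in Z$ with an odd $m\in[3,\bar m]$.

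The next lemma is an application of Glaeser's argument [10].

**Lemma 2.5** *Near a one-sided set, $\|\nabla^2F\|\le C\|\nabla F\|^{1/2}$.*

*Proof* For a unit vector $u$, let $\psi_\pm(x)=\langle\nabla F(x),x-z\pm ru\rangle$. On $\mathcal N$ we have $0\le\psi_\pm\le C\|\nabla F\|$, and the second derivatives of $\psi_\pm$ are bounded uniformly in $u$. For $x$ near $Z$ and small $t>0$, Taylor's formula gives $0\le\psi_\pm(x)-t\|\nabla\psi_\pm(x)\|+Ct^2$. Take $t=\|\nabla F(x)\|^{1/2}$, or let $t\downarrow0$ if the gradient vanishes. The result follows from $\nabla\psi_+-\nabla\psi_-=2r\nabla^2F\,u$. □

We close this section with two facts on iterations with steps $1/k$.

**Lemma 2.6** [5, Proposition 4.1 and Corollary 6.6] *Let $\Theta$ be a smooth vector field with finitely many zeros. Suppose that some continuous function strictly decreases along all its nonconstant trajectories. Then every bounded sequence with $\zeta^{k+1}=\zeta^k+(\Theta(\zeta^k)+o(1))/k$ converges to a zero of $\Theta$.*

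The second fact is a variant of the volume lemma of Bowen and Ruelle [6].

**Lemma 2.7** *Let the real matrix $A$ have no eigenvalue on the imaginary axis. Let $\chi$ be the sum of its eigenvalues with positive real part, and let $\chi'<\chi$. There is $\vartheta>0$ with the following property. Suppose that $\|D\Theta_k-A\|\le\vartheta$ on a closed ball $\mathcal B$ for all $k\ge k_1\ge1/\vartheta$. Then the initial points of the sequences $\zeta^{k_1},\dots,\zeta^K\in\mathcal B$ satisfying*

$$\zeta^{k+1}-\zeta^k=\Theta_k(\zeta^{k+1})/k\tag{8}$$

*form a set of volume at most $C(k_1/K)^{\chi'}$, where $C$ depends only on $A$ and $\mathcal B$.*

*Proof* Split the space into the unstable and stable subspaces $\mathcal E_+$ and $\mathcal E_-$ of $A$. Choose an inner product making them orthogonal, with $\pm\langle Au,u\rangle\ge c_0\|u\|^2$ on $\mathcal E_\pm$ for some $c_0>0$. For small $\vartheta$, the difference $d^k$ of two sequences satisfies

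$$d^{k+1}=(I+A/k)d^k+O(\vartheta\|d^k\|/k).$$

Hence $\|d^k_+\|^2-\|d^k_-\|^2$ increases at step $k$ by at least $(2c_0-C\vartheta)\|d^k\|^2/k\ge0$.

Consider the sequences with a given initial stable component, and let $S_k$ be the compact set of their unstable components at time $k$. Any two of them satisfy $\|d_-^k\|\le\|d_+^k\|$. The iteration therefore induces a map from $S_k$ onto $S_{k+1}$. When followed by $(I+A/k)^{-1}$, this map multiplies every distance by at least $1-C\vartheta/k$. Since the determinant of $I+A/k$ on $\mathcal E_+$ is $1+\chi/k+O(k^{-2})$, we get

$$\operatorname{vol}S_{k+1}\ge(1+1/k)^{\chi'}\operatorname{vol}S_k$$

for small $\vartheta$, with volume taken in $\mathcal E_+$. As $\operatorname{vol}S_K\le C$, integration over the initial stable component completes the proof. □

## 3 Energy function $E_k$ and its properties

Let $F\in C^4(\mathbb R^n)$ have derivatives of orders one to four bounded by $L$, and suppose that $\|x\|\le L$ whenever $F(x)<b$. Put

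$$s=\frac1{2\lambda},\quad \delta_k=1-\beta_k,\quad v^k=x^k-x^{k-1},\quad g^k=s\nabla F(x^k),\quad H_k=s\nabla^2F(x^k).$$

For $sL<1$, IPA applied to $F$ is equivalent to

$$v^{k+1}=\beta_kv^k-g^{k+1}.\tag{9}$$

When $\beta_k\to1$, friction alone does not dominate the discretization error in the mechanical energy. We therefore use the Hessian damping hidden in such schemes [3,25] and a modified energy in the spirit of [13]:

$$E_k=\|v^k\|^2+2sF(x^k)+\langle g^k,v^k\rangle+\tfrac16\langle H_kv^k,v^k\rangle+\tfrac13\|g^k\|^2-\eta\|v^k\|^2\langle v^k,x^k\rangle.$$

**Lemma 3.1** *Let $a<b$. There are $\eta,s_0>0$, depending only on $L$ and $b-a$, with $s_0L\le1/8$ and the following property. If $s\le s_0$, $\beta_k\in[0,1]$ and $F(x^1)+\lambda\|v^1\|^2\le a$, then for all $k\ge1$ we have $F(x^k)<b$ and*

$$E_k-E_{k+1}\ge\delta_k\big(2-\tfrac74\delta_k-\|H_k\|\big)\|v^k\|^2+\tfrac\eta4\big(\|g^{k+1}\|^2+\|v^{k+1}\|^4\big).\tag{10}$$

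*Moreover, $v^k\to0$, $g^k\to0$, and $F(x^k)$ converges.*

*Proof* We first prove (10) assuming $\|x^k\|\le L$ and $\|v^k\|\le1$. Drop the index $k$, and write $w=v^{k+1}$, $g'=g^{k+1}$, $H'=H_{k+1}$ and

$$\Delta=w-v=-\delta v-g',\qquad D=\delta^2\|v\|^2+\|g'\|^2+\|w\|^4.$$

Squaring $\beta v=w+g'$ gives

$$\|v\|^2-\|w\|^2=(2\delta-\delta^2)\|v\|^2+\|g'\|^2+2\langle g',w\rangle.$$

The trapezoidal rule with its endpoint correction gives

$$2sF(x^k)-2sF(x^{k+1})=-\langle g+g',w\rangle+\tfrac16\langle(H'-H)w,w\rangle+O(s\|w\|^4).$$

Let $\hat E_k$ be $E_k$ without its last term. Adding these identities and using $\langle Hw,w\rangle-\langle Hv,v\rangle=2\langle Hw,\Delta\rangle+O(sD)$, we obtain

$$\hat E_k-\hat E_{k+1}=(2\delta-\delta^2)\|v\|^2+\tfrac23\|g'\|^2+\tfrac13\|g\|^2-\langle g,\Delta\rangle-\tfrac13\langle Hw,\Delta\rangle+O(sD).$$

Since $g'-g=Hw+O(s\|w\|^2)$,

$$\begin{aligned}-\langle g,\Delta\rangle-\tfrac13\langle Hw,\Delta\rangle&=-\langle g',\Delta\rangle+\tfrac23\langle Hw,\Delta\rangle+O(sD)\\&=\delta\langle g',v\rangle+\|g'\|^2-\tfrac23\delta\langle Hv,v\rangle-\tfrac23\langle g'-g,g'\rangle+O(sD).\end{aligned}$$

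The terms involving only $g$ and $g'$ add up to $\frac23\|g'\|^2+\frac13\|g+g'\|^2$. Also $\delta\langle g',v\rangle\ge-\frac12\delta^2\|v\|^2-\frac12\|g'\|^2$. Thus

$$\hat E_k-\hat E_{k+1}\ge\delta\big(2-\tfrac32\delta-\|H\|\big)\|v\|^2+\tfrac16\|g'\|^2-C_1sD.$$

For the last term of $E_k$, we use $\big\|\|w\|^2w-\|v\|^2v\big\|\le6\|\Delta\|(\|w\|^2+\|\Delta\|^2)$ and $\|\Delta\|\le2$ to get

$$\begin{aligned}\|w\|^2\langle w,x^{k+1}\rangle-\|v\|^2\langle v,x^k\rangle&=\|w\|^4+\big\langle\|w\|^2w-\|v\|^2v,\,x^k\big\rangle\\&\ge\tfrac12\|w\|^4-C_2(\delta^2\|v\|^2+\|g'\|^2).\end{aligned}$$

Here $C_1,C_2$ depend only on $L$. Choose $\eta\le1/6$ with $\eta C_2\le1/24$, and then $s_0$ with $C_1s_0\le\eta/4$. This gives (10), whose first bracket is at least $1/8$.

Next we show by induction that $e_j:=F(x^j)+\lambda\|v^j\|^2<b$. Suppose this holds for $j\le k$. The assumptions on $F$ imply $F\ge b-L^2$, so $\|v^j\|=O(\sqrt s)$ for $j\le k$, and by (9) also for $j=k+1$. Hence, for small $s_0$, inequality (10) holds up to index $k$, and $E_j=2se_j+O(s^{3/2})$ for $j\le k+1$. From $E_{k+1}\le E_1$ we get $e_{k+1}\le a+O(\sqrt s)<b$.

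Finally, $E_k$ is bounded below, so summing (10) proves the remaining assertions. □

From now on $s\le s_0$ is fixed. We put $\pi_1=1$ and $\pi_{k+1}=\beta_k\pi_k$, and assume

**(B)** $\ 0<\beta_k\le1$, $\ k(1-\beta_k)\to\alpha\in[1,\infty)$, and $\sum_k\pi_k<\infty$.

The sequence (3) satisfies (B) with $\alpha=1$, and $k/(k+\alpha)$ satisfies it for $\alpha>1$. Under (B),

$$\pi_k=k^{-\alpha+o(1)},\qquad \pi_{2k}/\pi_k\to2^{-\alpha},\qquad k\pi_k\to0.$$

A sequence as in Lemma 3.1 is *trapped* by $Z$ if $\operatorname{dist}(x^k,Z)\to0$.

**Lemma 3.2** *Under (B), a sequence trapped by a one-sided set of level $c$ satisfies*

$$\sum_k\|v^k\|<\infty,\qquad F(x^k)-c=o(1/k),\qquad \sum_{j\le k}\|H_j\|=o(\ln k).$$

*If $\alpha=1$, then also $\|v^k\|=O(\pi_k)$.*

*Proof* We may take $c=0$, so that $E_k\downarrow0$. All indices below are large, and constants may depend on $s$ and on the sequence.

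By (6), $E_k\le C(\|v^k\|^2+\|g^k\|)$. So (10) gives $E_k^2\le C(E_{k-1}-E_k)$. Thus $\sum E_k^2<\infty$, and monotonicity gives $E_k=O(k^{-1/2})$. By (10) and Lemma 2.5, the quantities $\|v^k\|$, $\|H_k\|$ and $\|g^k\|^\varepsilon$ are $O(k^{-\sigma})$, where $\sigma=\varepsilon/8$. Using (6) again,

$$E_k\le(1+Ck^{-\sigma})\|v^k\|^2+Ck^{-\sigma}\|g^k\|.$$

The coefficient of $\|v^k\|^2$ in (10) is $1-\beta_k^2+O(k^{-1-\sigma})$. Consequently,

$$E_{k+1}\le\beta_k^2E_k+Ck^{-1-\sigma}(E_k+\|g^k\|).\tag{11}$$

To estimate the gradients, put $I_k=\langle v^k,x^k-z\rangle$. By (9),

$$I_{k+1}=\beta_kI_k+\beta_k\langle v^k,v^{k+1}\rangle-\langle g^{k+1},x^{k+1}-z\rangle.$$

Hence (7) yields

$$r\|g^{k+1}\|\le I_k-I_{k+1}+C\|v^k\|/k+\|v^k\|\|v^{k+1}\|.\tag{12}$$

Let $N=2^i$. From (10) we have $\sum_{k=N/2}^{4N}\|v^k\|^2\le CNE_{N/2}$. Choose $k'\in[N/2,N)$ and $k''\in[2N,4N]$ at which $\|v^k\|^2\le CE_{N/2}$. Sum (12) from $k'$ to $k''-1$ and apply the Cauchy–Schwarz inequality. Since (9) also gives $\|v^k\|\le\|v^{k'}\|+\sum_{j=k'+1}^k\|g^j\|$, we find

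$$\sum_{k=N}^{2N}\|g^k\|+\max_{N\le k\le2N}\|v^k\|\le C\big(E_{N/2}^{1/2}+NE_{N/2}\big).\tag{13}$$

Iterating (11) and using $E_{N/2}^{1/2}/N\le E_{N/2}+N^{-2}$ now gives

$$E_{2N}\le(\pi_{2N}/\pi_N)^2E_N+CN^{-\sigma}(E_{N/2}+N^{-2}).$$

If $\alpha=1$, let $\omega_k=\pi_k$. Otherwise let $\omega_k=k^{-1-\tau}$ with $0<\tau<\min\{\alpha-1,\sigma/2\}$. In both cases $\pi_{2N}/\pi_N\le\omega_{2N}/\omega_N$ eventually. Thus $u_i=E_N/\omega_N^2$ satisfies

$$u_{i+1}\le u_i+C2^{-\sigma i}u_{i-1}+CN^{-2-\sigma}\omega_N^{-2}.$$

The last term is summable in $i$, so $u_i$ is bounded. Since $N\omega_N\to0$, the right side of (13) is $O(\omega_N)$. Hence $\|v^k\|+\|g^k\|=O(\omega_k)$, which together with (6) proves the assertions on $v^k$ and $F(x^k)$.

Finally, Lemma 2.5 and (13) give $\sum_{k=N}^{2N}\|H_k\|\le C(N\omega_N)^{1/2}\to0$. Summing over the dyadic blocks completes the proof. □

In particular, a trapped sequence converges to a point of $Z$. We call it *fast* if $\|v^k\|\le k^{-\alpha+o(1)}$. For $\alpha=1$ every trapped sequence is fast. For $\alpha>1$ there is just one other possibility. Given a point $p$ satisfying (4), define

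$$\gamma=\frac2{m-2},\qquad q=sm\|\xi\|^m,\qquad \mu=\gamma(\alpha-1-\gamma),\qquad \kappa=1+2\gamma-\alpha=\frac{m+2}{m-2}-\alpha.$$

**Lemma 3.3** *Let $Z$ be one-sided of order at most $\bar m$, and let (B) hold with $1<\alpha<(\bar m+2)/(\bar m-2)$. If a trapped sequence with limit $p$ is not fast, then $\mu>0$ and*

$$\big(k^\gamma(x^k-p),\,k^{\gamma+1}v^k\big)\to\zeta_*(p):=(Y_*e,-\gamma Y_*e),\qquad Y_*=(\mu/q)^{1/(m-2)}.\tag{14}$$

*Proof* By (9), $v^k/\pi_k=v^1-\sum_{j=2}^kg^j/\pi_j$. Since the sequence is not fast, $S_k=\sum_{j=2}^k\|g^j\|/\pi_j$ tends to infinity. Put $w_k=\pi_kS_k$ and $t_k=\sum_{j>k}w_j$. By (4) and Lemma 3.2, $t_k$ is finite and

$$v^k=-w_k(e+o(1)),\qquad x^k-p=t_k(e+o(1)),\qquad \|g^k\|=qt_k^{m-1}(1+o(1)).$$

We also have the exact relations $w_{k+1}=\beta_kw_k+\|g^{k+1}\|$ and $t_{k+1}=t_k-w_{k+1}$.

Let $R_k=kw_k/t_k$ and $Y_k=k^\gamma t_k$. Monotonicity of $S_k$ and $t_k$ gives

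$$t_k\ge S_k\sum_{j=k+1}^{2k}\pi_j\ge\frac{kw_k}C,\qquad w_k\ge\pi_k\sum_{k/2\le j\le k}\frac{\|g^j\|}{\pi_j}\ge\frac{kt_k^{m-1}}C.$$

So $R_k\le C$ and $Y_k^{m-2}\le CR_k$. The exact relations therefore become

$$Y_{k+1}=Y_k\Big(1+\frac{\gamma-R_k+o(1)}k\Big),\qquad R_{k+1}=R_k+\frac{R_k^2-(\alpha-1)R_k+qY_k^{m-2}+o(1)}k.\tag{15}$$

With $W_k=(\gamma-R_k)Y_k$, the bounded sequence $(Y_k,W_k)$ has the form required by Lemma 2.6 for the system

$$\dot Y=W,\qquad \dot W=\kappa W+\mu Y-qY^{m-1}.\tag{16}$$

Along this system,

$$\Lambda=\tfrac12W^2-\tfrac\mu2Y^2+\tfrac qmY^m\quad\text{satisfies}\quad\dot\Lambda=\kappa W^2.\tag{17}$$

Since $\kappa>0$, the function $-\Lambda$ strictly decreases along nonconstant trajectories. Hence $(Y_k,W_k)$ converges to an equilibrium.

Suppose that $Y_k\to0$. Apply Lemma 2.6 to the scalar field $R^2-(\alpha-1)R$. It shows that $R_k\to0$ or $R_k\to\alpha-1$. In the first case (15) makes the positive sequence $Y_k$ eventually increasing, which is impossible. In the second case $t_k=k^{1-\alpha+o(1)}$ and $w_k=k^{-\alpha+o(1)}$, so the sequence is fast, contrary to assumption.

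Thus $Y_k$ has a positive limit. This forces $\mu>0$, $Y_k\to Y_*$ and $R_k\to\gamma$, which is (14). □

## 4 Inertial proximal methods

We first show that both kinds of trapped sequence are exceptional. The setting of Sect. 3, including (B), remains in force for the next two lemmas.

**Lemma 4.1** *The starting pairs of the fast sequences trapped by a one-sided set form a null set.*

*Proof* The map $(x^k,v^k)\mapsto(x^{k+1},v^{k+1})$ is a diffeomorphism of $\mathbb R^{2n}$, with inverse

$$x^k=x^{k+1}-v^{k+1},\qquad v^k=\big(v^{k+1}+s\nabla F(x^{k+1})\big)/\beta_k.\tag{18}$$

Thus the Jacobian determinant of $(x^1,v^1)\mapsto(x^k,v^k)$ is

$$J_k=\pi_k^n\prod_{j=2}^k\det(I+H_j)^{-1}.$$

By Lemma 3.2, $J_k=k^{-n\alpha+o(1)}$ along every trapped sequence.

Fix $0<\vartheta<\varepsilon/(n+1)$. Let $\mathcal A_k$ be the set of initial states for which

$$x^k\in\mathcal N,\quad |F(x^k)-c|\le1/k,\quad \|v^k\|\le k^{-\alpha+\vartheta},\quad J_k\ge k^{-n\alpha-\vartheta}.$$

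By (6), its image at time $k$ has volume at most $Ck^{-\varepsilon-n\alpha+n\vartheta}$. The change of variables formula gives $\operatorname{vol}\mathcal A_k\le Ck^{-\varepsilon+(n+1)\vartheta}\to0$. Every fast trapped sequence starts in $\bigcup_j\bigcap_{k\ge j}\mathcal A_k$, which is therefore null. □

**Lemma 4.2** *Under the assumptions of Lemma 3.3, the starting pairs of the sequences satisfying (14) for some $p\in Z$ form a null set.*

*Proof* Fix an order $m$ with $\mu>0$, and let $Z_m$ be the set of points of $Z$ of this order. For $p\in Z_m$ put $\zeta^k(p)=(k^\gamma(x^k-p),k^{\gamma+1}v^k)$. Since $\gamma(m-1)=\gamma+2$, Taylor's formula gives

$$k^{\gamma+2}s\nabla F(p+k^{-\gamma}X)\to q\langle e,X\rangle^{m-1}e$$

in $C^1$ on bounded sets, uniformly in $p$. Hence (18) takes the form (8), where $\Theta_k$ converges in the same sense to

$$\Theta(X,V)=\big(\gamma X+V,\ (\gamma+1-\alpha)V-q\langle e,X\rangle^{m-1}e\big).$$

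Fix $p_0\in Z_m$, and let $A$ be the derivative of the corresponding field at $\zeta_*(p_0)$. On $e^\perp\times e^\perp$ its eigenvalues are $\gamma>0$ and $\gamma+1-\alpha<0$, each of multiplicity $n-1$. On $\mathbb Re\times\mathbb Re$ it is

$$\begin{pmatrix}\gamma&1\\-(m-1)\mu&\gamma+1-\alpha\end{pmatrix}.$$

This block has trace $\kappa>0$ and determinant $(m-2)\mu>0$, so both its eigenvalues have positive real part. Take $\vartheta$ from Lemma 2.7 with

$$\chi=(n-1)\gamma+\kappa,\qquad\chi'=(n-1)\gamma+\kappa/2.$$

The vector $\xi$ depends continuously on $p\in Z_m$. We can thus choose $\varrho>0$, a neighborhood $O$ of $p_0$ in $Z_m$, and $k_0\ge1/\vartheta$ such that, for $p\in O$ and $k\ge k_0$,

$$\|D\Theta_k-A\|\le\vartheta\ \text{ on }\mathcal B=B(\zeta_*(p_0),3\varrho),\qquad\|\zeta_*(p)-\zeta_*(p_0)\|<\varrho.$$

For $k_1\ge k_0$, let $\Omega$ consist of the states at time $k_1$ for which, for some $p\in O$, we have $\zeta^k(p)\in B(\zeta_*(p_0),2\varrho)$ for all $k\ge k_1$. Countably many sets $O$ cover $Z_m$, and the iteration up to time $k_1$ is a diffeomorphism. It therefore suffices to prove that $\Omega$ is null.

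Let $K>k_1$. Since $O$ lies in the boundary of a bounded convex set, it contains a $\varrho K^{-\gamma}$-net with at most $CK^{(n-1)\gamma}$ points. Replacing $p$ by a nearest net point changes $\zeta^k(p)$ by at most $\varrho$ for $k\le K$, so these states remain in $\mathcal B$. Applying Lemma 2.7 at each net point bounds the outer measure of $\Omega$ by

$$CK^{(n-1)\gamma}K^{-\chi'}=CK^{-\kappa/2}.$$

Let $K\to\infty$. □

We now return to IPA and NGM, under the following assumptions.

**(A1)** $f$ is real analytic and quasi-convex on $\mathbb R^n$.

**(A2)** $\inf f<a<b$, and $L_f(b)$ is bounded.

Then $f$ has a unique minimizer $x^*$. Indeed, if there were two, $f$ would be constant on the segment joining them, and hence on a whole line.

**Theorem 4.3** *Under (A1) and (A2), there is $\lambda_0=\lambda_0(f,a,b)$ with the following property. Let $\lambda\ge\lambda_0$, let (B) hold, and suppose that either*

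(a) *$\alpha=1$, as for the sequence (3); or*

(b) *every non-optimal stationary point in $L_f(b)$ has order at most $\bar m$, where $\bar m\ge3$, and $\alpha<(\bar m+2)/(\bar m-2)$.*

*Then IPA and NGM converge to $x^*$ for almost every $(x^0,x^1)$ satisfying*

$$f(x^1)+\lambda\|x^1-x^0\|^2\le a.\tag{19}$$

*Each subproblem of IPA is strongly convex on $L_f(b)$, and its unique global minimizer lies in this set.*

*Proof* Choose $a<a'<b_0<b_1<b$. Take a smooth nondecreasing $\theta$ with $\theta(t)\le t$ everywhere, $\theta(t)=t$ for $t\le b_1$, and $\theta$ constant on $[b,\infty)$. Then $F=\theta\circ f$ has bounded derivatives and equals $f$ on the bounded set $\{F<b_1\}$.

Consider IPA. For large $\lambda$, Lemma 3.1 shows that the iterates for $F$ remain in $\{F<b_0\}$. Since $F\le f$, with equality at these iterates, they are also the unique global solutions of the subproblems for $f$. Increase $\lambda_0$ so that $2\lambda_0>\|\nabla^2f\|$ on $L_f(b)$. This proves the last assertion.

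By Lemma 3.1, $f(x^k)\to c\le b_0$, and every cluster point is stationary. If $c=f(x^*)$, then $x^k\to x^*$. Otherwise the sequence is trapped by

$$Z_c=\{x:f(x)=c,\ \nabla f(x)=0\}.$$

There are finitely many such $c$. Choose a ball on which $f<c$. Lemmas 2.2(a) and 2.3 show that $Z_c$ is one-sided. By Lemma 2.2(b), it lies in the boundary of $L_f(c)$, and in case (b) it has order at most $\bar m$. The sequences trapped by $Z_c$ therefore start in a null set. This follows from Lemmas 3.2 and 4.1 if $\alpha=1$, and from Lemmas 3.3, 4.1 and 4.2 if $\alpha>1$.

For NGM, the map $\psi(y)=y-s\nabla F(y)$ is a diffeomorphism when $s$ is small. Define $\tilde F$ by

$$\tilde F(\psi(y))=F(y)-\tfrac s2\|\nabla F(y)\|^2.$$

Differentiation gives $\nabla\tilde F(\psi(y))=\nabla F(y)$. Hence NGM for $F$ is exactly (9) for $\tilde F$. The derivatives of $\tilde F$ of orders one to four are bounded uniformly for small $s$. Both $\tilde F-F$ and $\tilde F\circ\psi-F$ are uniformly $O(s)$. Lemma 3.1, with levels $a'$ and $b_0$, thus applies to $\tilde F$ and gives $F(y^k)<b_1$. So these are also the NGM iterates for $f$.

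The functions $F$ and $\tilde F$ have the same stationary points and stationary values. Near $Z_c$, the function $\tilde F$ is analytic, and for $x=\psi(y)$,

$$\langle\nabla\tilde F(x),x-z\rangle\ge r\|\nabla F(y)\|-s\|\nabla F(y)\|^2\ge\tfrac r2\|\nabla\tilde F(x)\|.$$

At a point $p$ of order $m$ we have $\psi(y)-y=O(\|y-p\|^{m-1})$. Since $2m-2\ge m+1$, property (4) passes to $\tilde F$, and Lemma 2.3 gives (6). The preceding argument now applies to $\tilde F$. □

**Corollary 4.4** *Assume (A1), (A2) and $\lambda\ge\lambda_0$, and let $\beta_k=k/(k+\alpha)$. The conclusion of Theorem 4.3 holds in each of the following cases.*

(a) *All non-optimal stationary points have order three, and $1<\alpha<5$. This includes Nesterov's value $\alpha=3$.*

(b) *$f$ is a polynomial of degree $d\ge4$, and $1<\alpha<(d+1)/(d-3)$.*

*Proof* For (a), take $\bar m=3$. In (b), the degree is even by (A2) and the orders are odd, so take $\bar m=d-1$. □

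We next treat problem (2), whose optimal value we denote by $f^*$. Put

$$P(x)=\sum_{i=1}^n\max\{-x_i,0\}^5,\qquad f_\rho=f+\rho P.$$

We use the following result from [23, Lemma 4.3(a) and Corollary 4.1(a)]. If $f$ is $C^1$ and quasi-convex and (2) has a nonempty bounded solution set, then RIPM with a constant parameter and a positive starting point does not increase $f$ and converges to a stationary point of (2).

**Theorem 4.5** *Let $f$ satisfy (A1) and be bounded below on $\mathbb R^n$. Let $f^*<a<b$, and suppose that $\{x\ge0:f(x)\le b\}$ is bounded. Fix $\rho\ge1$, and apply IPA to $f_\rho$ with the momentum (3) and a constant $\lambda\ge\lambda_0(f,a,b,\rho)$. For almost every pair satisfying (19) with $f_\rho$ in place of $f$, the following hold.*

(a) *Every cluster point $x$ satisfies $f(x)\le f^*$ and $\min_ix_i\ge-C\rho^{-1/4}$, with $C$ independent of $\rho$.*

(b) *If $\rho\ge\rho_0(f,b)$, then for every sufficiently large $k$, RIPM with any constant parameter, started at $u^k=(\max\{x_i^k,1/k\})_{i=1}^n$, converges to a solution of (2).*

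*Proof* All sets $\{f_\rho\le b\}$ lie in $K=L_f(b)\cap\{x:\min_ix_i\ge-t\}$ for one fixed $t$. This closed convex set has the same recession cone as $L_f(b)\cap\mathbb R^n_+$, so it is bounded. As $f_\rho\in C^4$, the truncation in the preceding proof and Lemma 3.1 apply. The cluster set $\Gamma$ consists of stationary points of $f_\rho$ with a common value $c<b$. It is connected because $v^k\to0$.

If $f(x)>f^*$, there is a ball $B(z,r)$ in the open orthant on which $f<f(x)$ and $P=0$. Lemma 2.2(a), applied to $f$ and to $P$, gives

$$\langle\nabla f_\rho(x),x-z\rangle\ge r\big(\|\nabla f(x)\|+\rho\|\nabla P(x)\|\big).\tag{20}$$

If also $x\in\Gamma$, both gradients on the right vanish, so $x\ge0$ and $f(x)=c$. By connectedness, either $f\le f^*$ on $\Gamma$, or $c>f^*$ and the sequence is trapped by

$$Z=\{x\ge0:f(x)=c,\ \nabla f(x)=0\}.$$

There are finitely many such sets $Z$. Each satisfies (7), by (20) with a fixed ball. On each closed orthant, $f_\rho$ and its gradient agree with those of an analytic function $f-\rho\sum_{i\in I}x_i^5$. This function is nonconstant, since $f$ is nonconstant and bounded below. Lemma 2.3, applied on each orthant, gives (6). Thus $Z$ is one-sided, and Lemmas 3.2 and 4.1 exclude trapping for almost every pair.

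On $\Gamma$, stationarity gives $5\rho\max\{-x_i,0\}^4\le\max_K\|\nabla f\|$. This proves (a).

For (b), a non-optimal stationary point $x$ of (2) satisfies $\langle\nabla f(x),x-z\rangle\le0$ for the center $z$ of a ball as above. Hence $\nabla f(x)=0$ by Lemma 2.2(a). By Lemma 2.3, there is $c_1\in(f^*,b)$ such that every stationary point of (2) with value below $c_1$ is optimal. Part (a) gives $\limsup f(u^k)\le f^*+C\rho^{-1/4}$, which is less than $c_1$ for large $\rho$. The quoted result on RIPM completes the proof. □

The distance used by RIPM contains a quadratic term. With a large parameter, its subproblems are therefore also strongly convex on the feasible level set.

## 5 Examples and sharpness

Experiment D of [23] uses $f(x)=Q(x)-\cos Q(x)$, where $Q(x)=\frac12x^TMx$. If $M$ is positive definite, every point of the ellipsoids $Q=3\pi/2+2\pi j$, $j\ge0$, is a non-optimal stationary point of order three. By Corollary 4.4(a), IPA and NGM with $\beta_k=k/(k+3)$ and large $\lambda$ converge to $0$ from almost every pair satisfying (19), however many of these ellipsoids lie in the way.

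To show sharpness, let $m\ge3$ be odd and consider

$$f(x)=\frac{x^m}m+\frac{x^{m+1}}{m+1},\qquad x\in\mathbb R.\tag{21}$$

Since $f'(x)=x^{m-1}(1+x)$, this function is quasi-convex with minimizer $-1$, and $0$ is a stationary point of order $m$. Take $0<a<b$ and $\lambda\ge\lambda_0$. Without momentum, every positive starting point in $L_f(a)$ produces a sequence decreasing to $0$. Too much damping has the same effect on an open set.

**Proposition 5.1** *Let (B) hold with $\alpha>(m+2)/(m-2)$. Then IPA for (21) converges to the non-optimal point $0$ from a nonempty open set of pairs satisfying (19).*

*Proof* Here $q=s$, $\kappa<0$ and $\mu>\gamma^2$. While $x^k>0$, put $Y_k=k^\gamma x^k$ and $R_k=-kv^k/x^k$. If these lie in a bounded set and $k$ is large, the equation

$$x^{k+1}+sf'(x^{k+1})=x^k(1-\beta_kR_k/k)$$

gives $x^{k+1}>0$ and (15), with $o(1)$ uniform on that set.

Fix a small $\vartheta>0$, and consider the region $|R|\le\vartheta$, $Y>0$, $qY^{m-2}\le\vartheta^2$. For large $k$, the increment of $R$ in this region is smaller than $\vartheta/2$ in modulus and points towards zero when $|R|\ge\vartheta/2$. Meanwhile $Y$ grows by a factor of at least $1+\gamma/(2k)$. A sequence lying in this region at a large time $k_0$ therefore reaches the compact set

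$$|R|\le\vartheta,\qquad\vartheta^2\le qY^{m-2}\le2\vartheta^2.$$

On this set the function in (17) is negative, because

$$\Lambda=\tfrac12Y^2\big[(\gamma-R)^2-\mu+2qY^{m-2}/m\big].$$

Let $\mathcal D_h=\{(Y,W):Y>0,\ \Lambda\le-h\}$. Choose $h>0$ so small that this compact set lies in $\mathcal D_{2h}$ and $\Lambda(Y_*,0)<-3h$. The set $\mathcal D_{2h}$ is compact and forward invariant under (16), and by (17) all its trajectories tend to $(Y_*,0)$. By compactness there is a time $T$ after which they all lie in $\mathcal D_{3h}$.

For large $k_0$, Gronwall's inequality shows that the sequence follows (16) arbitrarily closely on each later block of indices with $T\le\sum1/k\le T+1$. By induction, it stays in $\mathcal D_h$ and returns to $\mathcal D_{2h}$ at the end of each block. Hence $Y_k$ is bounded and $x^k\to0$.

Finally, fix such a $k_0$ and take $x^0=x^1=t>0$. Since $f'(0)=f''(0)=0$, we have $x^{k_0}=t+o(t)$ and $v^{k_0}=o(t)$ as $t\downarrow0$. For small $t$, the state at time $k_0$ is in the interior of the region above, and (19) holds strictly. Both properties persist for nearby starting pairs. □

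Thus the bound in Theorem 4.3(b) cannot be increased for any odd $\bar m$. Since (21) has degree $m+1$, neither can the bound in Corollary 4.4(b). Since $(m+2)/(m-2)\to1$, a momentum sequence satisfying (B) gives the conclusion of Theorem 4.3 for all functions satisfying (A1) and (A2) if and only if $\alpha=1$.

## 6 Conclusions

For analytic quasi-convex functions with a bounded level set, global optimality does not require a vanishing proximal parameter. A large constant parameter and the momentum (3) suffice for almost every starting pair satisfying (19). For the usual momentum with $\alpha>1$, the damping allowed is governed by the order of the non-optimal stationary points, and the upper threshold is sharp.

The results are asymptotic and give no bound on the number of iterations. They cover an arbitrarily small random initial velocity, but not the null set $x^0=x^1$. We have not decided the case $\alpha=(m+2)/(m-2)$ or the case $\sum\pi_k=\infty$. Our treatment of (2) has two phases, and the switching index is not explicit. It remains open whether momentum placed directly inside the entropy-like step gives the same guarantee.

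## References

1. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. **137**, 453–476 (2013)
2. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
3. Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl. **81**, 747–779 (2002)
4. Auslender, A., Teboulle, M., Ben-Tiba, S.: Interior proximal and multiplier methods based on second order homogeneous kernels. Math. Oper. Res. **24**, 645–668 (1999)
5. Benaïm, M.: Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, pp. 1–68. Springer, Berlin (1999)
6. Bowen, R., Ruelle, D.: The ergodic theory of Axiom A flows. Invent. Math. **29**, 181–202 (1975)
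7. Cabot, A., Engler, H., Gadat, S.: On the long time behavior of second order differential equations with asymptotically small dissipation. Trans. Am. Math. Soc. **361**, 5983–6017 (2009)
8. Dixit, R., Gürbüzbalaban, M., Bajwa, W.U.: Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima. arXiv:2307.07030 (2023)
9. Fowler, R.H.: Further studies of Emden's and similar differential equations. Q. J. Math. **2**, 259–288 (1931)
10. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**, 203–210 (1963)
11. Goudou, X., Munier, J.: The gradient and heavy ball with friction dynamical systems: the quasiconvex case. Math. Program. **116**, 173–191 (2009)
12. Hadjisavvas, N., Lara, F., Marcavillaca, R.T., Vuong, P.T.: Heavy ball and Nesterov accelerations with Hessian-driven damping for nonconvex optimization. arXiv:2506.15632 (2025)
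13. Hairer, E., Lubich, C., Wanner, G.: Geometric Numerical Integration, 2nd edn. Springer, Berlin (2006)
14. Josz, C., Lai, L., Li, X.: Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331 (2023)
15. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1–25 (2001)
16. Langenberg, N., Tichatschke, R.: Interior proximal methods for quasiconvex optimization. J. Glob. Optim. **52**, 641–661 (2012)
17. Lara, F., Marcavillaca, R.T., Vuong, P.T.: Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions. arXiv:2410.03534 (2024)
18. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
19. Łojasiewicz, S.: Ensembles semi-analytiques. IHES, Bures-sur-Yvette (1965)
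20. Maingé, P.-E.: Asymptotic convergence of an inertial proximal method for unconstrained quasiconvex minimization. J. Glob. Optim. **45**, 631–644 (2009)
21. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. **27**, 372–376 (1983)
22. O'Neill, M., Wright, S.J.: Behavior of accelerated gradient methods near critical points of nonconvex functions. Math. Program. **176**, 403–427 (2019)
23. Pan, S., Chen, J.-S.: Entropy-like proximal algorithms based on a second-order homogeneous distance function for quasi-convex programming. J. Glob. Optim. **39**, 555–575 (2007)
24. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
25. Shi, B., Du, S.S., Jordan, M.I., Su, W.J.: Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. **195**, 79–148 (2022)
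26. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17**(153), 1–43 (2016)
27. Sun, T., Li, D., Quan, Z., Jiang, H., Li, S., Dou, Y.: Heavy-ball algorithms always escape saddle points. arXiv:1907.09697 (2019)
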